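# Any Learning Curve Is Possible for Potentially Optimal Joint Actions Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Potentially Optimal Joint Actions Weighting (POW) trains a factorized value function only on joint actions that a recognition module marks as promising, and it comes with a claim of convergence to an optimal policy. We determine how much of that guarantee holds in the idealized setting of its proof: one-step games with $N$ joint actions, uniform data, zero weight on unrecognized actions, and rounds that minimize each loss exactly. QMIX is allowed any monotonic mixer, and $C$ denotes the recognition tolerance.

First, convergence fails in an essentially arbitrary way. For every odd number $n\ge17$ of agents with two actions each, there is an $M\ge N/1000$ with the following property. Every sequence of $M$ payoffs in $[0,1-C-16/N]$ is the periodic learning curve of POW-QMIX, from a suitable start, in some game with optimal payoff 1.

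Second, if $C=0$ and every round moves to another recognized action, then $T$ rounds divide the optimality gap by at least $(T+1)!/2$. This is tight up to a factor $e^{O(T)}$, and such a run can visit $N/4$ suboptimal joint actions.

Third, a stable point of POW-QMIX is within $C\sqrt N$ of optimal, and the constant is asymptotically sharp. The first two results concern exact rounds and make no claim about stochastic gradient training.

## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) must select among exponentially many joint actions, using policies that each agent executes alone. Value factorization does so by combining individual utilities into a joint value $Q_{tot}$. VDN (Sunehag et al., 2018) adds the utilities, and QMIX (Rashid et al., 2018) passes them through a monotonic mixer.

A monotonic fit can have the wrong greedy action. WQMIX (Rashid et al., 2020) therefore gives good joint actions more weight in the loss, but its idealized central weighting requires knowing the optimum.

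POW (Huang et al., 2026) proposes to find the weights iteratively. A recognition module $Q_r$ selects a set $A_r$ of potentially optimal joint actions, $Q_{tot}$ is fitted on $A_r$, and the new greedy action determines the next set. Huang et al. show that $A_r$ contains every optimal action. They also claim that $A_r$ contracts to the optimal set and that the greedy action becomes optimal.

What their argument establishes is that, at tolerance $C=0$, a suboptimal greedy action cannot be stable. One could hope to strengthen this in three ways: to convergence, to a rate, and to the positive tolerances used in all their experiments. We give a sharp answer in each direction, in the exact-round model of Section 2. Two small games illustrate the failures, including a 13-agent game at their tolerance $C=0.05$.

Our contributions are:

- **Learning curves.** For odd $n\ge17$ and binary actions, POW-QMIX can be forced to repeat forever any prescribed sequence of $\Theta(N)$ payoffs in $[0,1-C-16/N]$, when the optimum is 1. The period is optimal up to a constant factor (Theorem 1).
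- **Rate.** Let $C=0$ and consider runs in which each round moves to another recognized action. Dividing the gap by $\kappa$ takes $(1+o(1))\ln\kappa/\ln\ln\kappa$ rounds in the worst case over games. Reaching the optimum can take $N/4$ rounds or more (Theorem 2).
- **Tolerance.** Stable points of POW-QMIX lose at most $C\sqrt N$, and games with binary actions attain this asymptotically. Half of that loss can be incurred from every initial action (Theorem 3).

## 2 Preliminaries

We consider one-step cooperative games with $n$ agents, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$ of size $N$, and a payoff $Q:\mathcal A\to\mathbb R$. There is no bootstrapping, so both $Q^*$ and POW's unrestricted estimator $\hat Q^*$ are taken to be $Q$. The *gap* of a joint action is $g(a)=\max Q-Q(a)$.

**Monotonic factorization.** As in the idealized analysis of Rashid et al. (2020), a QMIX function is
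$$F(a)=f\big(Q_1(a_1),\dots,Q_n(a_n)\big),$$
with arbitrary utilities $Q_i$ and an arbitrary nondecreasing mixer $f$. A joint action $c$ is *greedy* if each $c_i$ maximizes $Q_i$. For $S\subseteq\mathcal A$, let $L_S(c)$ be the infimum of $\sum_{a\in S}(F(a)-Q(a))^2$ over QMIX functions with greedy action $c$.

**Binary actions.** When $\mathcal A=\{0,1\}^n$, write $|a|$ for the number of ones, $\bar a$ for the complement, and $a\oplus e_i$ for $a$ with bit $i$ flipped. Let $[a,b]$ be the smallest subcube containing $a$ and $b$.

Say that $a$ is *above* $b$ for $c$, written $a\succeq_c b$, if $a_i=c_i$ whenever $a_i\ne b_i$. The actions below $a$ form the subcube $[a,\bar c]$. The QMIX functions with greedy action $c$ are exactly the functions that are nondecreasing in $\succeq_c$. They form a closed convex cone $\mathcal M_c$.

**Recognition.** With the utilities frozen, POW's recognition module is
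$$Q_r(a)=V+\sum_i\lambda_i(a)\big(Q_i(a_i)-\max Q_i\big),\qquad\lambda_i(a)\ge0 .$$
If $\hat a$ is the unique greedy action, then $Q_r$ ranges over all functions that are maximal at $\hat a$.

**Definition 1 (Exact round).** A round of POW-QMIX from $\hat a$, with tolerance $C\ge0$, has three steps.

1. Minimize $\sum_a(Q_r(a)-Q(a))^2$ over functions $Q_r$ that are maximal at $\hat a$.
2. Set $A_r(\hat a)=\{a:Q_r(a)\ge Q_r(\hat a)-C\}$.
3. Move to a minimizer $c$ of $L_{A_r(\hat a)}(c)$.

The round is *forced* if this minimizer is unique. The action $\hat a$ is *stable* if it is one of the minimizers.

This is the setting of the proofs of Huang et al.: uniform data, a converged $Q_r$, and weight $\alpha=0$ outside $A_r$.

## 3 Analysis

### 3.1 Overview

Put $\Phi(v)=\sum_a(Q(a)-v)_+$. By Lemma 1, the recognition step computes the unique number $m=m(\hat a)$ satisfying
$$m-Q(\hat a)=\Phi(m),\qquad\text{and}\qquad A_r(\hat a)=\{\hat a\}\cup\{a:Q(a)\ge m-C\}.\tag{1}$$
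Huang et al. picture $m$ as a plane that rises until it meets the optimum. Their containment theorem follows from (1), and it holds in all our examples.

The difficulty lies in their Theorem 2, whose appendix version asserts convergence to an optimal action. The proof exhibits a fit with an optimal greedy action and a smaller loss than any fit that keeps $\hat a$ greedy. Hence $\hat a$ is not the minimizer. But the minimizer may be a third action. It may even lie outside $A_r$, where its payoff does not enter the loss.

### 3.2 Learning Curves of Weighted Training

The next theorem shows that this possibility leaves the learning curve essentially unconstrained.

**Theorem 1 (Any learning curve is possible).** *For every odd $n\ge17$ there are $M\ge N/1000$ distinct joint actions $x_0,\dots,x_{M-1}\in\{0,1\}^n$ with the following property. For every $C\ge0$ and all*
$$q_0,\dots,q_{M-1}\in[0,\,1-C-16/N],$$
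*there is a game with payoffs in $[0,1]$ and optimal payoff 1 in which $Q(x_t)=q_t$, and the round from $x_t$ is forced and ends at $x_{t+1}$. Indices are taken modulo $M$.*

For example, the payoff may stay at zero forever. It may fall for $M-1$ rounds in a row, or rise for $M-1$ rounds and then collapse. A run of forced rounds repeats an action within $N$ rounds, so the period is optimal up to a constant factor. The cycle also survives small perturbations of the payoffs and all sufficiently small $\alpha>0$ (Appendix B.9).

In the construction, the recognized set is the same in every round except for the current action. That action has a low payoff, so a good fit must place it near the bottom of the order. Optimal actions are arranged around it so that only four greedy actions can do this. Two sets of nearly optimal actions then select one of the four, by making the loss depend on the parities of two blocks of bits.

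### 3.3 The Rate of Iterative Weighted Training

We next consider runs that behave as Huang et al. intend.

**Definition 2 (Faithful run).** Let $C=0$. A sequence $a_0,\dots,a_T$ is *faithful* if $a_{t+1}\in A_r(a_t)\setminus\{a_t\}$ for all $t<T$.

**Theorem 2 (Rate of faithful runs).** *Let $C=0$.*

*(i) In every finite game, a faithful sequence with $T\ge1$ satisfies*
$$g(a_T)\le\frac{2\,g(a_0)}{(T+1)!}.$$

*(ii) For every odd $n\ge3$, some game with binary actions has a faithful run of $N/4-1$ forced rounds with $g(a_t)=(2N)^{-t}$ for $0\le t<N/4$.*

*Consequently, the supremum $\rho(T)$ of $g(a_T)/g(a_0)$ over all games and all faithful runs of POW-QMIX from a suboptimal action satisfies*
$$(32T)^{-T}\le\rho(T)\le2/(T+1)!\,.$$

Thus $\ln(1/\rho(T))=T\ln T+O(T)$. Dividing the gap by $\kappa$ takes $(1+o(1))\ln\kappa/\ln\ln\kappa$ faithful rounds in the worst case. Part (i) does not depend on the architecture.

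The theorem also gives a repair at $C=0$: in step 3, minimize only over $c\in A_r(\hat a)$. By Lemma 4, every round from a suboptimal action is then faithful, and by (1) an optimal action is followed by an optimal action. So the repaired method converges at the rate in (i).

Part (ii) applies to every repair that leaves faithful rounds unchanged. Under any such repair, the greedy action can pass through a quarter of the joint action space before it becomes optimal.

### 3.4 The Recognition Tolerance

A tolerance admits only actions within $C$ of the plane, so one might expect it to cost $O(C)$. However, the small errors on all these actions add up in the loss.

**Theorem 3 (Cost of the tolerance).**

*(i) In every finite game, every stable action $\hat a$ of POW-QMIX satisfies*
$$g(\hat a)\le C\sqrt{|A_r(\hat a)|}\le C\sqrt N .$$

*Now fix $C>0$ and $\theta\in(0,1)$. For all sufficiently large odd $n$ there are games with binary actions as follows.*

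*(ii) In one game, the unique worst action has gap $C(\theta\sqrt N-1)$, and the round from it is forced and returns to it.*

*(iii) In another, the unique worst action has gap $\theta C\sqrt N/2$, and the round from every joint action is forced and ends at it.*

To guarantee that all stable points are $\varepsilon$-optimal, a tolerance $C=O(\varepsilon/\sqrt N)$ is therefore both sufficient and necessary. At a stable point, $Q_r$ and $Q_{tot}$ minimize their losses simultaneously. The existence of these traps does not depend on how the two updates are scheduled.

Detailed proofs are in Appendix B.

## 4 Examples

### 4.1 Matrix Game

Two agents with binary actions receive 1 if their actions differ and 0 otherwise. Let $C<2/3$.

From $\hat a=00$, equation (1) gives $m=2/3$ and $A_r=\{00,01,10\}$. The additive function $a_1+a_2$ fits this set exactly and has the unique maximizer $11$. Any other greedy action places $00$ above an optimal action, which gives positive loss. By symmetry, the next round returns to $00$.

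Exact rounds therefore alternate between the two worst actions, with zero weighted loss. This holds for VDN, for QMIX, and for every class between them.

### 4.2 Majority Game

Take 13 agents with binary actions and $C=0.05$. The payoff is 0 if all agents play 1. Otherwise it is 1 if a majority plays 1, and 0.96 if not.

From any action other than the all-ones action $\mathbf 1$, the recognized set is everything except $\mathbf 1$. On this set the payoff is monotonic, and the only greedy action with zero loss is $\mathbf 1$.

From $\mathbf 1$, every action is recognized. The best fit still has greedy action $\mathbf 1$, because thousands of errors of about 0.02 outweigh one error of about 1 (Appendix B.8). So from every start, exact POW-QMIX reaches the only action with payoff 0 in one round and stays there.

## 5 Related Work

**Failures of value decomposition.** Mahajan et al. (2019) and Rashid et al. (2020) show that the QMIX projection can choose a suboptimal action. Wang et al. (2021b) show that linear factorization can diverge under bootstrapping. Fu et al. (2022) use the game of Section 4.1 to show a representational limitation. Our results concern the iteration of recognition and projection, and they involve no bootstrapping.

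**Dynamics of the greedy action.** Viewing training as a map on greedy actions is due to Wan et al. (2022), who call its fixed points self-transition nodes. Tao et al. (2026) develop this view with exact QMIX minimization. They show that the optimum can be unstable for WQMIX and that QPLEX (Wang et al., 2021a) has suboptimal stable points. They also propose a multi-round method based on strict improvement. We adopt their notion of stability. We know of no earlier bound on the cycles, rate or tolerance of POW.

**Tools from other areas.** The form of Theorem 1, and our title, follow the result of Greenbaum, Pták and Strakoš (1996) on GMRES. The construction uses long chordless cycles in the cube (Evdokimov, 1969; Abbott and Katchalski, 1991). Jaggard et al. (2011) used such cycles for lower bounds on convergence questions. The potential argument in Theorem 2(i) is similar in spirit to Radzik's (1992) analysis of Newton's method. Lemma 3 uses the standard pooling of adjacent violators (Robertson et al., 1988).

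## 6 Conclusions and Limitations

For exact rounds of POW-QMIX, the absence of suboptimal stable points at $C=0$ does not imply convergence, and it barely restricts the learning curve. Keeping the greedy action inside the recognized set restores convergence, at a factorial rate that is tight up to $e^{O(T)}$. A positive tolerance can be amplified by $\sqrt N$ and no more.

We treat one-step games with uniform data. The implemented algorithm refreshes its weights after each gradient step, and Theorems 1 and 2 do not describe that process. The theorems allow every monotonic mixer; only Section 4.1 covers smaller classes. Our constructions do not address POW-QPLEX.

The games are worst cases. Theorem 1 uses very small payoff differences, and Theorem 2(ii) uses an extremely wide range of scales, as part (i) requires. The best constants in place of $1/1000$ and $1/4$ remain open.

## Appendix A Relationship to Related Works

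**Our results vs. the POW theorems.** Lemma 1 sharpens the lemmas of Huang et al. to an equation for the plane. The case $C=0$ of Theorem 3(i) is the valid part of their convergence proof. Their main-text Theorem 2 assumes that $A_r$ converges to the optimal set, and their appendix asserts that this happens. For exact rounds, Theorem 1 and Section 4.1 disprove that assertion.

**POW vs. CW-QMIX.** With $\alpha=0$, CW-QMIX fits the current action and all strictly better actions. Replace $\Lambda=2N$ by $\Lambda=3$ in Appendix B.6. CW-QMIX then fits the set (4), and the same computation forces $N/4-1$ improving rounds with gaps $3^{-t}$. So among runs that stay in their weighted sets, POW's factorial rate is strictly better in the worst case than that of CW-QMIX. This is a provable benefit of the recognition module.

## Appendix B Proof of Theorems

### B.1 Lemma 1 (The plane)

*The function $\Psi(v)=v-Q(\hat a)-\Phi(v)$ is strictly increasing and has a unique zero $m$. Step 1 returns $Q_r(\hat a)=m$ and $Q_r(a)=\min(m,Q(a))$ for $a\ne\hat a$, so (1) holds. If $\hat a$ is optimal then $m=\max Q$. Otherwise $Q(\hat a)<m<\max Q$.*

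*Proof.* The function $\Phi$ is continuous and nonincreasing. Evaluating $\Psi$ at $Q(\hat a)$ and at $\max Q$ gives the claims about its zero.

Given $Q_r(\hat a)=v$, the best value at any other $a$ is $\min(v,Q(a))$. The resulting loss is
$$(v-Q(\hat a))^2+\sum_{a\ne\hat a}(Q(a)-v)_+^2 .$$
It is strictly convex, and its derivative is $2\Psi(v)$ for $v\ge Q(\hat a)$. So its minimizer is $m$. ∎

### B.2 Lemma 2 (Monotonic fits)

*Let $S\subseteq\{0,1\}^n$ be nonempty.*

*(a) If $a,b\in S$, $a\succeq_c b$ and $Q(b)-Q(a)=D>0$, then $L_S(c)\ge D^2/2$.*

*(b) Every function on $S$ that is nondecreasing in $\succeq_c$ extends to a member of $\mathcal M_c$.*

*Proof.* (a) If $F(a)\ge F(b)$, the absolute errors at $a$ and $b$ sum to at least $D$.

(b) Assign to each action the largest value taken at or below it in $S$. If there is no such value, assign the minimum over $S$. ∎

### B.3 Lemma 3 (A loss that detects parity)

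*Let $k$ be odd. On $\{0,1\}^k\times\{0,1\}$, assign target 0 to $(z,1)$ when $|z|$ is odd. Assign target 1 to both $(z,1)$ and $(z,0)$ when $|z|$ is even. Leave the other points unweighted.*

*Let $\ell_k(c)$ be the least squared error of a function in $\mathcal M_{(c,1)}$. Then $\ell_k(c)$ depends only on the parity of $|c|$, and it is strictly smaller when $|c|$ is even. It is attained by a function with values in $[0,1]$.*

*Proof.* Call the Hamming distance from $z$ to $c$ the *depth* of $z$. The zero targets lie at the depths $j\equiv|c|+1\pmod2$.

Average a fit over the symmetries of $\{0,1\}^k$ that fix $c$. This preserves monotonicity and does not increase the error. So we may assume that the fit depends only on the depth and the last bit.

For each $j\equiv|c|+1$ with $0\le j\le k$, form a block from the $u=\binom kj$ zero targets at depth $j$ and the $v=2\binom k{j+1}$ unit targets at depth $j+1$. The blocks are disjoint. If the fit equals $s$ on the zero targets of a block, it is at most $s$ on the unit targets. The block therefore costs at least
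$$us^2+v(1-s)_+^2\ \ge\ \frac{uv}{u+v}=\binom kj p_j,\qquad p_j=\frac v{u+v}=2-\frac{2(k+1)}{2k+1-j}.$$

The last expression decreases from $p_{-1}=1$ to $p_k=0$. For each $j\equiv|c|+1$ with $-1\le j\le k$, give the value $p_j$ to all points at depths $j$ and $j+1$. This function is monotonic, attains every block bound, and has no other error. Hence
$$\ell_k(c)=\sum_{0\le j\le k,\ j\equiv|c|+1}\binom kjp_j .$$

Use $1/(2k+1-j)=\int_0^1x^{2k-j}\,dx$. The value for odd $|c|$ minus the value for even $|c|$ is
$$\sum_{j=0}^k(-1)^j\binom kjp_j=-2(k+1)\int_0^1x^k(x-1)^k\,dx .$$
This is positive because $k$ is odd. ∎

### B.4 Theorem 1 (Any learning curve is possible)

We use one external result.

> **Abbott and Katchalski (1991).** For $d\ge8$, the cube $\{0,1\}^d$ contains a cycle without chords of length at least $77\cdot2^{d-8}$.

*Proof.* **The cycle.** Let $d=n-8$, which is odd and at least 9. Take such a cycle $(\gamma_t)_{t\in\mathbb Z_M}$, translated so that $\gamma_0=0$. Then $M$ is even, and $M\ge77N/2^{16}>N/1000$.

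Also take a closed walk $(w_t)_{t\in\mathbb Z_M}$ in $\{0,1\}^3$ with $w_0=000$ and $w_t\ne w_{t-2}$ for all $t$. To obtain one, flip coordinates in repeated blocks $1,2,1,2$. If $M\equiv2\pmod4$, end with the block $1,2,3,1,2,3$.

Split a joint action into a *clock* of 2 bits, an *address* of $d$ bits, a *check* of 3 bits and a *selector* of 3 bits. Put
$$x_t=\begin{cases}(00,\gamma_t,w_t,111),&t\text{ even},\\(11,\bar\gamma_t,\bar w_t,111),&t\text{ odd}.\end{cases}$$
These actions are distinct. Since $d$ and 3 are odd, the address and the check of every $x_t$ have even weight. Outside the selector, $x_t$ and $x_{t+1}$ agree in exactly one address bit and one check bit.

Let $I_t=[x_t,\bar x_{t+1}]$. For even $t$,
$$I_t=\{00\}\times\{\gamma_t,\gamma_{t+1}\}\times\{w_t,w_{t+1}\}\times\{0,1\}^3 .$$
For odd $t$ the same formula holds with the first three blocks complemented.

Call a joint action a *wall* if it has selector $111$ and lies in no $I_t$. Every action with selector $111$ and clock $01$ or $10$ is a wall. So there are at least $N/16$ walls.

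**Claim.** If $x_t$ and $x_{t+1}$ differ in bit $i$, then $x_t\oplus e_i$ is a wall.

This is clear for a clock bit. Otherwise, suppose $x_t\oplus e_i\in I_s$. The clock gives $s\equiv t\pmod2$. Also $s\ne t$, because bit $i$ is constant on $I_t$.

- If $i$ is a check bit, then $\gamma_t\in\{\gamma_s,\gamma_{s+1}\}$. By parity $s=t$, a contradiction.
- If $i$ is an address bit, then by parity $\gamma_t$ is adjacent to $\gamma_{s+1}$. The cycle has no chords, so $s=t-2$. But then $w_t\in\{w_{t-2},w_{t-1}\}$, which the choice of the walk excludes.

This proves the claim.

**The game.** Let $\eta=N^{-2}$ and $\zeta=N^{-3}$. Assign payoffs as follows.

| Role | Joint actions | Payoff |
|---|---|---|
| Walls | as defined above | $1$ |
| Pins | $(10,0,000,s)$ for $s\in\{011,101,110\}$ | $1-\eta$ |
| Address gadget | $(01,z,000,110)$, $z$ of odd weight | $1-\zeta$ |
| | $(01,z,000,110)$ and $(01,z,000,100)$, $z$ of even weight | $1$ |
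| Check gadget | $(01,0,w,011)$, $w$ of odd weight | $1-\zeta$ |
| | $(01,0,w,011)$ and $(01,0,w,001)$, $w$ of even weight | $1$ |
| Cycle | $x_t$ | $q_t$ |
| Remainder | all other actions | $0$ |

Let $P$ consist of the walls, the pins and both gadgets. The set $P$ meets no $I_t$, since pins and gadget points have clock $01$ or $10$.

**Recognition.** Let $\hat a=x_t$. The walls give $\Phi(1-16/N)\ge1$, so $\Psi(1-16/N)<0$.

On the other hand, $\Phi(1-\eta)\le N\eta=1/N$, while $1-\eta-q_t\ge16/N-\eta>1/N$. So $\Psi(1-\eta)>0$. Therefore
$$1-16/N<m<1-\eta .$$
Every action outside $P$ has payoff at most $1-C-16/N<m-C$. By (1),
$$S:=A_r(x_t)=P\cup\{x_t\}.$$

**Four candidates.** Call $c$ a *candidate* if it has selector $111$ and differs from $x_t$ in every bit where $x_{t+1}$ does. There are four candidates. One is $x_{t+1}$. The others arise from it by flipping one address bit, one check bit, or both.

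Suppose $c$ is not a candidate.

- If a selector bit of $c$ is 0, the pin with a 0 in that bit is above the wall $(10,0,000,111)$.
- Otherwise $c$ agrees with $x_t$ in a bit $i$ where $x_{t+1}$ does not. Then $x_t$ is above $x_t\oplus e_i$, which is a wall by the claim.

In both cases Lemma 2(a) gives
$$L_S(c)\ge\eta^2/2 .\tag{2}$$

**The loss of a candidate.** Let $c$ be a candidate with address $c_z$ and check $c_w$. We show that
$$L_S(c)=\zeta^2\big(\ell_d(c_z)+\ell_3(c_w)\big).\tag{3}$$

Each gadget is an affine rescaling of the configuration in Lemma 3, with the middle selector bit as its last coordinate. Restricting a fit to the two gadgets proves "$\ge$".

For "$\le$", use the optimal fit on each gadget, which has values in $[1-\zeta,1]$. Fit the walls, the pins and $x_t$ exactly. To check monotonicity on $S$, consider what lies below each point.

- A wall has the largest possible value, so it causes no violation.
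- The actions below $x_t$ form $[x_t,\bar c]\subseteq I_t$, which misses $P$.
- A pin or gadget point is not above a wall or $x_t$, because those have selector $111$.
- The clock of $c$ is $00$ or $11$, so the clocks $01$ and $10$ are incomparable. Hence pins are incomparable with gadget points.
- The selectors of distinct pins are incomparable. The selectors $110,100$ are incomparable with $011,001$, so points of different gadgets are incomparable.

Thus the function is monotonic on $S$, and Lemma 2(b) proves (3).

The value in (3) is at most $N\zeta^2=N^{-5}<\eta^2/2$. By (2), every minimizer is a candidate. Only one candidate, $x_{t+1}$, has an address and a check both of even weight. By Lemma 3 it is the unique minimizer. ∎

### B.5 Lemma 4 (Comparison fits)

*In any finite game, let $S=A_r(\hat a)$ and $b=m-C/2$, and let $a^*$ be optimal. Then*
$$L_S(a^*)\le L_S(\hat a)+\tfrac14|S|C^2-(Q(a^*)-b)^2 .$$
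*If $Q(\hat a)<b$, then also*
$$\min_cL_S(c)\le L_S(\hat a)+\tfrac14|S|C^2-(b-Q(\hat a))^2 .$$
*In particular, if $C=0$ and $\hat a$ is suboptimal, then $L_S(a^*)<L_S(\hat a)$.*

*Proof.* Let $S_0=\{\hat a\}\cup\{a:Q(a)>m\}\subseteq S$, and let $L_0=\sum_{S_0}(Q(a)-m)^2$. Equation (1) says that $\sum_{S_0}(Q(a)-m)=0$. For every $F$ that is maximal at $\hat a$,
$$\begin{aligned}\sum_{S_0}(F(a)-Q(a))^2&\ge L_0+2\sum_{S_0}(m-F(a))(Q(a)-m)\\&=L_0+2\sum_{S_0}(F(\hat a)-F(a))(Q(a)-m)\ \ge\ L_0 .\end{aligned}$$
Hence $L_S(\hat a)\ge L_0$.

The constant function $b$ has loss $L_0+|S_0|C^2/4$ on $S_0$. Payoffs on $S\setminus S_0$ lie in $[m-C,m]$, so each costs at most $C^2/4$. The total loss is at most $L_0+|S|C^2/4$.

Raise this constant to $Q(a^*)$ at $a^*$ alone. The result is a QMIX function with greedy action $a^*$: take $Q_i=\mathbb 1[a_i=a_i^*]$ and the mixer $b+(Q(a^*)-b)\prod_iQ_i$. The loss drops by $(Q(a^*)-b)^2$.

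If $Q(\hat a)<b$, we can instead lower the constant to $Q(\hat a)$ at $\hat a$ alone. Take $Q_i=\mathbb 1[a_i\ne\hat a_i]$ and the mixer $b-(b-Q(\hat a))\prod_i(1-Q_i)$. The loss drops by $(b-Q(\hat a))^2$.

The last assertion follows because $m<Q(a^*)$ when $\hat a$ is suboptimal. ∎

### B.6 Theorem 2 (Rate of faithful runs)

*Proof of (i).* We may assume $g(a_T)>0$. By (1), a faithful step from an optimal action ends at an optimal action, so every $a_t$ is suboptimal. Write $q_t=Q(a_t)$. Faithfulness gives $q_{t+1}\ge m(a_t)>q_t$. Since $\Psi$ is increasing,
$$q_{t+1}-q_t\ge\Phi(q_{t+1}).$$

The $T-t+1$ distinct actions $a_{t+1},\dots,a_T,a^*$ have payoff at least $q_{t+1}$. Hence
$$\Phi(q_t)\ge\Phi(q_{t+1})+(T-t+1)(q_{t+1}-q_t)\ge(T-t+2)\,\Phi(q_{t+1}).$$
Multiplying over $t=1,\dots,T-1$ gives
$$g(a_0)\ge q_1-q_0\ge\Phi(q_1)\ge\frac{(T+1)!}2\,\Phi(q_T)\ge\frac{(T+1)!}2\,g(a_T).\qquad∎$$

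*Proof of (ii).* Split a joint action into a clock of 2 bits and an address of $d=n-2$ bits. Let $K=2^d=N/4$, and let $\gamma_0=0,\gamma_1,\dots,\gamma_{K-1}$ be a Hamiltonian path in $\{0,1\}^d$, such as a Gray code. Put
$$x_t=\begin{cases}(00,\gamma_t),&t\text{ even},\\(11,\bar\gamma_t),&t\text{ odd},\end{cases}\qquad h_t=\bar x_t\oplus e_1,$$
where bit 1 is a clock bit. Then $x_t$ and $\bar x_{t+1}$ differ in a single address bit.

Let $\Lambda=2N$ and $g_t=\Lambda^{-t}$. Since $d$ is odd, the following four classes partition the cube.

| Clock bits | Address weight | Members | Payoff |
|---|---|---|---|
| equal | even | the $x_t$ | $-g_t$ |
| equal | odd | the $\bar x_t$ | $-3$ |
| different | odd | the $h_t$ | $-2g_t$ |
| different | even | a set $W$ | $0$ |

Fix $t\le K-2$ and $\hat a=x_t$. We have
$$\Phi(-2g_{t+1})\le\tfrac34N\cdot2g_{t+1}<(2N-2)\,g_{t+1}=g_t-2g_{t+1}.$$
So $-g_t<m<-2g_{t+1}$, and
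$$S:=A_r(x_t)=\{x_t\}\cup W\cup\{x_s,h_s:s>t\}.\tag{4}$$
The rest of the argument uses only (4) and $\Lambda\ge3$.

For $c=x_{t+1}$, the bottom of the order is $\bar x_{t+1}\notin S$, and both $x_t$ and $h_{t+1}$ are its neighbors. Set $F=-g_t$ at $\bar x_{t+1}$ and at $x_t$. Set $F=-2g_{t+1}$ at $h_{t+1}$, and $F=0$ elsewhere. This function lies in $\mathcal M_c$, so
$$L_S(x_{t+1})\le g_{t+1}^2+5\sum_{s\ge t+2}g_s^2\le\Big(1+\frac5{\Lambda^2-1}\Big)g_{t+1}^2<2g_{t+1}^2 .$$

Now let $c$ differ from $x_{t+1}$ in some bit $i$.

- If $i$ is a clock bit, then $x_t$ is above $x_t\oplus e_i\in W$. Lemma 2(a) gives $L_S(c)\ge g_t^2/2>2g_{t+1}^2$.
- If $i$ is an address bit, then $h_{t+1}$ is above $h_{t+1}\oplus e_i\in W$. Lemma 2(a) gives $L_S(c)\ge2g_{t+1}^2$.

The round is therefore forced and ends at $x_{t+1}\in S$. This proves (ii).

Finally, given $T\ge1$, take the least odd $n\ge3$ with $2^{n-2}>T$. Then $2N\le32T$, so $\rho(T)\ge(32T)^{-T}$. ∎

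### B.7 Lemma 5 (Fitting a majority)

Use the Euclidean inner product on $\mathbb R^{\{0,1\}^n}$, and let $\delta_x$ be the indicator of $x$. Define
$$G_c(Y)=\max\{\langle Y,F\rangle:F\in\mathcal M_c,\ \|F\|\le1\}.$$
This function is subadditive and positively homogeneous in $Y$. Since $\mathcal M_c$ is a closed convex cone, the squared distance from $Y$ to $\mathcal M_c$ is $\|Y\|^2-G_c(Y)^2$.

*Let $n$ be odd. Let $B(a)=1$ if $|a|>n/2$, and $B(a)=-1$ otherwise. If $|c|=j$ and $|x|=r$, then*
$$G_c(\delta_x)\le2^{-|j-r|/2},\qquad G_c(-\delta_{\mathbf 1})\le2^{-j/2},\qquad G_c(B)\le\sqrt{jN/n}.$$

*Proof.* If $F\in\mathcal M_c$ and $F(x)>0$, then $F\ge F(x)$ on $[x,c]$. This subcube has at least $2^{|j-r|}$ points, which gives the first bound. If $F(\mathbf 1)<0$, then $F\le F(\mathbf 1)$ on the $2^j$ points of $[\mathbf 1,\bar c]$. This gives the second.

For the third, let $J=\{i:c_i=1\}$, and let $B_J$ be the average of $B$ over the coordinates outside $J$. In those coordinates $B$ is nondecreasing and $F$ is nonincreasing. Harris's inequality (1960) says that two such functions have nonpositive covariance under the uniform measure. Hence
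$$\langle B,F\rangle\le\langle B_J,F\rangle\le\|B_J\|\,\|F\| .$$

In terms of Fourier coefficients,
$$\|B_J\|^2=N\sum_{I\subseteq J}\hat B(I)^2,\qquad\hat B(\varnothing)=0,\qquad\sum_I\hat B(I)^2=1 .$$
By symmetry, $\|B_J\|^2$ equals its average over all sets $J$ of size $j$. A nonempty $I$ lies in at most a fraction $j/n$ of these sets. Thus $\|B_J\|^2\le jN/n$. ∎

### B.8 Theorem 3 (Cost of the tolerance)

*Proof of (i).* If $\hat a$ is stable, Lemma 4 shows that $Q(a^*)-b$ and $b-Q(\hat a)$ are each at most $C\sqrt{|S|}/2$. Add the two inequalities. ∎

*Proof of (ii).* Let $r=\lfloor\sqrt n\rfloor$ and choose $a^*$ with $|a^*|=r$. Put
$$Y=B+\theta\sqrt N\,(\delta_{a^*}-\delta_{\mathbf 1}),\qquad Q=\tfrac C2\,Y .$$
For large $n$, the unique best action is $a^*$ and the unique worst action is $\mathbf 1$. Their payoffs differ by $C(\theta\sqrt N-1)$.

For $\hat a=\mathbf 1$ we have
$$\Psi(C/2)=\tfrac C2\,\theta\sqrt N-\tfrac C2(\theta\sqrt N-2)>0 .$$
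So $m<C/2$, and $A_r=\mathcal A$. It remains to show that $c=\mathbf 1$ uniquely maximizes $G_c(Y)$.

Testing with $F=B/\sqrt N\in\mathcal M_{\mathbf 1}$ gives
$$G_{\mathbf 1}(Y)/\sqrt N\ge1-2/\sqrt N .$$
For $|c|=j\le n-1$, Lemma 5 gives
$$G_c(Y)/\sqrt N\le\sqrt{j/n}+\theta\big(2^{-|j-r|/2}+2^{-j/2}\big).\tag{5}$$

- If $j\le2r$, use $\max(j,|j-r|)\ge r/2$. The right side of (5) is at most $\sqrt{2r/n}+\theta(1+2^{-r/4})$, which tends to $\theta<1$.
- If $j>2r$, the right side is at most $1-1/(2n)+2^{1-r/2}$.

For large $n$, both bounds are smaller than $1-2/\sqrt N$. ∎

*Proof of (iii).* Take $Y=B-\theta\sqrt N\,\delta_{\mathbf 1}$ and $Q=\frac C2Y$, with $n$ large enough that $\theta\sqrt N>4$. The gap of $\mathbf 1$ is $\theta C\sqrt N/2$. For every $\hat a$ we have $m\le C/2$, so all actions other than $\mathbf 1$ are recognized.

If $\hat a\ne\mathbf 1$, then $m\ge-C/2$ and $Q(\mathbf 1)<-3C/2$. So $\mathbf 1$ is not recognized, and the fit $\frac C2B$ shows that $c=\mathbf 1$ has zero loss. If $c_i=0$, choose an edge in direction $i$ between weights $(n-1)/2$ and $(n+1)/2$. Lemma 2(a) applied to this edge shows that $c$ has positive loss.

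If $\hat a=\mathbf 1$, then $A_r=\mathcal A$. The estimates in (ii) apply with the term for $a^*$ omitted. In both cases the round is forced and ends at $\mathbf 1$. ∎

**The example of Section 4.2.** Here $n=13$ and $Q=0.98+0.02\,Y$, where $Y=B-50\,\delta_{\mathbf 1}$. Always $m\le1$, and $m\ge0.96$ unless $\hat a=\mathbf 1$. This gives the stated recognized sets, and rounds from $\hat a\ne\mathbf 1$ are handled as in (iii).

For $\hat a=\mathbf 1$ and $|c|=j\le12$, Lemma 5 gives
$$G_c(Y)/\sqrt N\le\sqrt{j/13}+0.56\cdot2^{-j/2}<0.97 .$$
On the other hand, $G_{\mathbf 1}(Y)/\sqrt N\ge1-50/8192>0.99$. So the round returns to $\mathbf 1$.

### B.9 Remark on Ties and Perturbations

In a forced round, the best greedy action wins by a positive margin in loss. Every fit whose excess loss is below that margin has the same, unique, greedy action. In particular, its utilities have no ties at the maximum.

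Adding a small multiple of $\sum_iQ_i$ to a mixer makes it strictly increasing and changes the loss arbitrarily little. The constructions therefore also apply to near-minimizers with strictly increasing mixers. For these, $Q_{tot}$ has the unique maximizer that Huang et al. assume.

In Theorem 1, membership in $A_r$ is decided by strict inequalities. The plane is continuous in the payoffs, and the finitely many losses are continuous in the payoffs and in $\alpha$. The cycle therefore persists for all sufficiently small $\alpha>0$ and on an open set of games. This set includes games with a unique optimal action.
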